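\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{assu}{Assumption}
\newtheorem{pb}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\alb}{\alpha_{\mathrm{lb}}}
\newcommand{\Dlb}{D_{\mathrm{lb}}}
\newcommand{\Dub}{D_{\mathrm{ub}}}
\newcommand{\Mub}{M_{\mathrm{ub}}}

\begin{document}

\title{A Short Analysis of Online Sampling of an Ornstein-Uhlenbeck Process under Unknown Delay Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the online algorithm of Chen, Tang, Wang, Yang and Tassiulas for sampling an Ornstein-Uhlenbeck (OU) process over a channel whose delay distribution is unknown. The delays are i.i.d., with a finite second moment and known positive bounds on the mean. Their main result is that, in the absence of a sampling frequency constraint, the time-averaged squared error converges almost surely to the optimum and the regret after $k$ frames is $\mathcal{O}(\ln k)$. We give a short, self-contained proof. After a telescoping correction, the excess error of a frame has a conditional mean that is at most quadratic in the parameter error. Summation then gives the regret bound, and Kronecker's lemma gives almost sure convergence. Neither the ODE method nor a free-boundary problem is needed. When the initial estimation error is zero and the parameter starts in its projection interval, we recover the original explicit regret bound for every $k\ge2$, and we obtain the almost sure rate $o(k^{-r})$ for every $r<1/2$.
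\end{abstract}

\begin{IEEEkeywords}
Ornstein-Uhlenbeck process, online learning, stochastic approximation, martingales
\end{IEEEkeywords}

\section{Introduction}

A remote monitor sees its source only through delayed samples, so its accuracy depends on when the samples are taken. The Age of Information \cite{Kaul} measures how stale these samples are. Even for this signal-independent metric, it can pay to leave the channel idle before sampling again \cite{Update}.

If a model of the source is available, the mean square error (MSE) can be minimized directly. The optimal sampler waits until the channel is free and the estimation error has reached a threshold. This was shown for the Wiener process in \cite{Wiener} and for the Ornstein-Uhlenbeck (OU) process by Ornee and Sun \cite{OS}. In both cases the threshold depends on the delay distribution.

An unknown threshold can be learned by the Robbins-Monro iteration \cite{RM}. Neely \cite{Neely21} analyzed this iteration for renewal systems in which the reward and duration of each option are seen before a choice is made. He proved almost sure optimality and, under strong concavity, an optimality gap of order $(\ln k)/k$. Tang, Sun and Tassiulas \cite{TST} treated the sampling of a Wiener process. Chen, Tang, Wang, Yang and Tassiulas \cite{Chen} treated the OU process, and their main result consists of almost sure convergence of the MSE \cite[Theorem~1]{Chen} and an explicit logarithmic regret bound \cite[Theorem~2]{Chen}.

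The only proof of this result that we know is the one in \cite{Chen}. It solves a free-boundary problem, and bounds the second moment of the waiting time through a further differential equation. It then applies the perturbed ODE method \cite{KY}, which requires checking seven conditions and controlling five bias terms. It also imports results from \cite{OS,Neely21,TST}. We give a direct proof from It\^o's formula and textbook probability. Our contributions are as follows.

\begin{itemize}
\item We remove the dependence between consecutive frames by one telescoping term (Lemma~\ref{lem:key}). Both halves of the main result then follow in a few lines (Theorems~\ref{thm:as} and~\ref{thm:regret}). This replaces the ODE argument, and almost sure convergence of the learned parameter is never used.

\item We obtain the mean frame length, the variance bound for the update and the quadratic loss from one identity for the waiting time, equation \eqref{eq:W}. This replaces the optimal stopping analysis and the second differential equation. It also repairs a moment bound in \cite{Chen} without enlarging the final constant (Remark~\ref{rem:moment}).

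\item We prove the frequency guarantee \cite[Theorem~3]{Chen} in one paragraph. If the threshold is capped, as \cite{Chen} suggests, we determine exactly which caps preserve the guarantee (Theorem~\ref{thm:freq}).
\end{itemize}

The printed statements in \cite{Chen} need a convention at start-up, and their regret bound can fail at $k=1$. Remarks~\ref{rem:init} and~\ref{rem:one} explain these points.

Several ingredients are borrowed. The algorithm and the frame division are those of \cite{Chen}. The function $\Psi$ below, the first-moment formulas and the optimal policy are due to \cite{OS}; we reprove what we need. Converting a stopping problem into the pointwise maximization of a function is the approach of Beibel and Lerche \cite{BL}; see \cite{IP} for linear time costs. The recursion \eqref{eq:rec}, and its combination with a quadratic loss to bound the regret, follow \cite{Neely21} and \cite{Chen}. The relation $o'=\alpha l'$ is noted in \cite{Chen} at the optimal parameter. Martingale strong laws were used for renewal optimization in \cite{Neely10}, and our telescoping term is an explicit case of the familiar Poisson equation correction.

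Section~II describes the model. Section~III studies a single frame and recalls the algorithm. Section~IV states the theorems, and Section~V concludes. The proofs are in the appendices.

\section{Problem Formulation}

\subsection{System Model}
A sensor observes the solution of
\[
\mathrm{d}X_t=\theta(\mu-X_t)\dd t+\sigma\dd B_t,
\]
where $B$ is a standard Brownian motion and the parameters $\theta>0$, $\sigma>0$ and $\mu$ are known. Sample $k\ge1$ is taken at time $S_k$ and is received, and instantly acknowledged, at time
\[
R_k=\max\{S_k,R_{k-1}\}+D_k .
\]
The receiver knows $X_0$, which we express by setting $S_0=R_0=0$. The following hypotheses, which are Assumptions~1 and~2 of \cite{Chen}, hold throughout.

\begin{assu}\label{assu}
The delays $D_k$ are i.i.d.\ copies of a random variable $D\ge0$, independent of $B$, with
\[
0<\Dlb\le\E[D]\le\Dub<\infty,\quad \E[D^2]\le\Mub<\infty .
\]
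The sensor knows $\Dlb$ and $\Dub$.
\end{assu}

We write $\rho=\E[e^{-2\theta D}]\in(0,1)$.

\subsection{Minimum Mean Squared Error (MMSE) Estimation}
For $R_k\le t<R_{k+1}$, the receiver uses the estimate $\hat X_t=\mu+e^{-\theta(t-S_k)}(X_{S_k}-\mu)$, as in \cite{OS,Chen}. On this interval the error $\Delta_t=X_t-\hat X_t$ coincides with
\begin{equation}\label{eq:err}
\Delta^{(k)}_t:=\sigma\int_{S_k}^te^{-\theta(t-s)}\dd B_s,\qquad t\ge S_k .
\end{equation}

\subsection{Optimization Problem}
Let $(\mathcal G^k_t)_{t\ge0}$ be the augmented filtration generated by $B$, with $D_1,\dots,D_{k-1}$ and an independent random seed known at time $0$. Let $\Pi$ be the set of nondecreasing sequences $(S_k)$ in which each $S_k$ is a $\mathcal G^k$-stopping time. Every causal policy belongs to $\Pi$.

\begin{pb}[MSE Minimization]
\[
\mmse:=\inf_{\pi\in\Pi}\limsup_{T\to\infty}\frac1T\,\E\Big[\int_0^T\Delta_t^2\dd t\Big].
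\]
\end{pb}

A stationary threshold policy attains the infimum (Lemma~\ref{lem:opt}), so the policy classes of \cite{OS,Chen} give the same value. A limit $f_{\max}<\infty$ on the sampling frequency enters only in Theorem~\ref{thm:freq}, in the form
\begin{equation}\label{eq:freq}
\liminf_{k\to\infty}\frac{\E[S_{k+1}]}{k}\ge\frac1{f_{\max}} .
\end{equation}

\section{Problem Resolution}

\subsection{A Single Frame}
Let $O_t=\sigma\int_0^te^{-\theta(t-s)}\dd B_s$. This process has generator $\mathcal Af=\frac{\sigma^2}2f''-\theta xf'$, and $O_t$ is centered Gaussian with variance $\frac{\sigma^2}{2\theta}(1-e^{-2\theta t})$. Define
\begin{align*}
G(x)&=\frac{e^{x^2}}x\int_0^xe^{-s^2}\dd s=\int_0^1e^{x^2(1-s^2)}\dd s,\\
v(\alpha)&=\frac\sigma{\sqrt\theta}\,G^{-1}\Big(\frac{\sigma^2}\alpha\Big)\ge0,\qquad 0<\alpha\le\sigma^2,\\
\Psi(x)&=\frac2{\sigma^2}\int_0^xs\,G\big(\sqrt\theta s/\sigma\big)\dd s .
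\end{align*}
The function $\Psi$ is called $R_1$ in \cite{OS,Chen}. It is even and increasing in $|x|$, with $\Psi(0)=0$, and differentiation gives $\mathcal A\Psi=1$.

As a function of $x^2$, $G$ is smooth, has positive derivative, and increases from $1$ to $\infty$. Hence $v^2$ is decreasing and continuously differentiable on $(0,\sigma^2]$, with $v(\sigma^2)=0$ and $v(0):=v(0+)=\infty$. Put
\[
\phi_\alpha(x)=x^2-\alpha\Psi(x).
\]
Since $\phi_\alpha'(x)=2x\big(1-\alpha G(\sqrt\theta x/\sigma)/\sigma^2\big)$, this function increases on $[0,v(\alpha)]$ and decreases afterwards. In particular, with $v=v(\alpha)$,
\begin{equation}\label{eq:psi}
\alpha\Psi(v)\le v^2,\qquad \alpha|\Psi'(x)|\le2v\ \text{ for }|x|\le v .
\end{equation}
Also $\alpha\Psi'(v)=2v$, so that
\begin{equation}\label{eq:chain}
(v^2)'(\alpha)=\alpha\,(\Psi\circ v)'(\alpha).
\end{equation}

A frame with parameter $\alpha$ consists of a delay $D$, independent of $O$, followed by the waiting time
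\[
W=\inf\{w\ge0:|O_{D+w}|\ge v(\alpha)\}.
\]
Write $L=D+W$, $Z=O_D$ and $Y=\max\{|Z|,v(\alpha)\}$, and set
\[
o(\alpha)=\E[Y^2],\qquad l(\alpha)=\E[L].
\]
If the frame inherits an error $y$ from its predecessor, then by \eqref{eq:err} its cumulative squared error is
\[
A(y)=\int_0^L\big(O_t+ye^{-\theta t}\ind_{\{t<D\}}\big)^2\dd t .
\]

\begin{lemma}\label{lem:frame}
Let $0<\alpha\le\sigma^2$ and $v=v(\alpha)$.

(a) We have $\E[W]=\E[\Psi(Y)-\Psi(Z)]\le\Psi(v)$, $|O_L|=Y$, and
\begin{equation}\label{eq:var}
\E[(Y^2-\alpha L)^2]\le\frac{3\sigma^4}{4\theta^2}+\sigma^4\Mub+\frac{5\sigma^2v^4}\alpha .
\end{equation}

(b) For every $y\in\mathbb R$,
\begin{equation}\label{eq:A}
2\theta\,\E[A(y)]=\sigma^2l(\alpha)-o(\alpha)+(1-\rho)y^2 .
\end{equation}

(c) The quantities $\E[Y^4]$, $\E[L^2]$ and $\E[A(y)^2]/(1+y^4)$ are bounded uniformly over all $y$ and over $\alpha$ bounded away from $0$.
\end{lemma}

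See Appendix~\ref{pf:frame} for the proof.

\subsection{Optimal Sampling with Known Delay Distribution}
Fix $c>0$ and let $\hat W=c+1/f_{\max}$. The projection interval of \cite{Chen} is
\[
I=[\alb,\sigma^2],\qquad\alb=\frac{\sigma^2(1-e^{-2\theta\hat W})}{2\theta(\Dub+\hat W)}\in(0,\sigma^2).
\]
Let
\[
N=\max_{\alpha\in I}|\Psi'(v(\alpha))v'(\alpha)|,
\]
where the product is read as a limit at $\alpha=\sigma^2$. By \eqref{eq:chain}, $N$ is finite.

\begin{lemma}\label{lem:root}
The function $g(\alpha)=o(\alpha)-\alpha l(\alpha)$ has a unique zero $\alpha^\star$, and $\alpha^\star\in I$. For every $\alpha\in I$,
\begin{gather}
(\alpha-\alpha^\star)g(\alpha)\le-\Dlb(\alpha-\alpha^\star)^2,\label{eq:drift}\\
0\le\delta(\alpha):=\alpha^\star l(\alpha)-o(\alpha)\le\frac N2(\alpha-\alpha^\star)^2.\label{eq:loss}
\end{gather}
\end{lemma}

See Appendix~\ref{pf:root} for the proof.

\begin{lemma}\label{lem:opt}
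We have $2\theta\cdot\mmse=\sigma^2-\rho\alpha^\star$, and the constant threshold $v(\alpha^\star)$ attains this value.
\end{lemma}

Lemma~\ref{lem:opt} involves no learning. It is the result of \cite{OS} in the parametrization of \cite{Chen}, where it is taken as the starting point. To keep the paper self-contained, we verify it directly in Appendix~\ref{pf:opt}.

\subsection{Online Algorithm}
Algorithm~\ref{alg} is the algorithm of \cite{Chen}. It includes the optional floor $\varepsilon$ of \cite[Remark~3]{Chen}, which caps the threshold at $v(\varepsilon)$. When $f_{\max}=\infty$, we have $U_k=0$ and $\beta_k=\alpha_k$ for all $k$.

\begin{algorithm}
\caption{Online sampling \cite{Chen}}\label{alg}
\begin{algorithmic}[1]
\STATE Fix $V>0$, $\varepsilon\in[0,\alb]$ and $\alpha_1\in I$. Set $S_1=U_1=0$.
\STATE Let $\eta_1=\frac1{2\Dlb}$ and $\eta_k=\frac1{(k+2)\Dlb}$ for $k\ge2$.
\FOR{$k=1,2,\dots$}
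\STATE $\beta_k=\max\{\alpha_k-U_k/V,\ \varepsilon\}$.
\STATE $S_{k+1}=\inf\{t\ge R_k:|\Delta^{(k)}_t|\ge v(\beta_k)\}$.
\STATE $L_k=S_{k+1}-S_k$ and $Y_k=|\Delta^{(k)}_{S_{k+1}}|$.
\STATE $\alpha_{k+1}=\operatorname{proj}_I\big(\alpha_k+\eta_k(Y_k^2-\alpha_kL_k)\big)$.
\STATE $U_{k+1}=(U_k+1/f_{\max}-L_k)^+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Rem}\label{rem:init}
The initialization printed in \cite{Chen} is $\alpha_1=0$. Without a floor this gives an infinite threshold, and the first frame never ends. We therefore allow any $\alpha_1\in I$. In addition, \cite{Chen} leaves the estimate before the first reception unspecified, and we have taken the initial error to be zero. One may instead use $\alpha_1=0$ with $\varepsilon>0$, or an independent square-integrable initial error. Theorem~\ref{thm:as} is then unchanged, and Theorem~\ref{thm:regret} gains an additive constant (see Appendix~\ref{pf:regret}).
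\end{Rem}

\section{Theoretical Analysis}
All three theorems concern Algorithm~\ref{alg} under Assumption~\ref{assu}. The first two contain the main result of \cite{Chen}.

\begin{theorem}\label{thm:as}
Let $f_{\max}=\infty$ and $0\le r<1/2$. With probability $1$,
\[
\lim_{k\to\infty}k^r\bigg(\frac{\int_0^{S_{k+1}}(X_t-\hat X_t)^2\dd t}{S_{k+1}}-\mmse\bigg)=0 .
\]
\end{theorem}

The case $r=0$ is \cite[Theorem~1]{Chen}. Next, put $\bar v=v(\alb)$ and define
\begin{align*}
C_0&=\frac{3\sigma^4}{4\theta^2}+\sigma^4\Mub+\frac{5\sigma^2\bar v^4}{\alb},\\
C&=\frac{3\sigma^4}{4\theta^2}+\sigma^4\Big(\Mub+2\Dub\frac{\bar v^2}{\sigma^2}e^{2\theta\bar v^2/\sigma^2}\\
&\hspace{2.6cm}+\frac{2\bar v^3}{\sigma^3}\sqrt{\frac\pi\theta}\,e^{3\theta\bar v^2/\sigma^2}\Big).
\end{align*}
Here $C$ is the constant used in \cite{Chen}.

\begin{theorem}\label{thm:regret}
Let $f_{\max}=\infty$, and let
\[
\mathcal R_k=\E\Big[\int_0^{S_{k+1}}(X_t-\hat X_t)^2\dd t\Big]-\mmse\cdot\E[S_{k+1}].
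\]
Then $C_0\le C$, $\mathcal R_1\le\rho NC_0/(4\theta\Dlb^2)$, and for every $k\ge2$,
\begin{equation}\label{eq:regret}
\mathcal R_k\le\frac{\rho NC_0}{4\theta\Dlb^2}\ln(2k)\le N\,\frac{\E[e^{-2\theta D}]}{2\theta}\,\frac C{\Dlb^2}\ln k .
\end{equation}
\end{theorem}

The right-hand side of \eqref{eq:regret} is exactly the bound of \cite[Theorem~2]{Chen}.

Both theorems follow from one lemma. Set $Y_0=0$ and define the corrected excess error of frame $k$ by
\[
\zeta_k=2\theta\int_{S_k}^{S_{k+1}}\!(\Delta_t^2-\mmse)\dd t+(1-\rho)(Y_k^2-Y_{k-1}^2).
\]
The correction cancels the inherited term in \eqref{eq:A}, and it telescopes:
\begin{equation}\label{eq:tele}
2\theta\int_0^{S_{k+1}}\!(\Delta_t^2-\mmse)\dd t=\sum_{j=1}^k\zeta_j-(1-\rho)Y_k^2 .
\end{equation}
Let $\E_k$ denote expectation given $\mathcal G^k_{S_k}$, the history of the first $k-1$ frames. By the strong Markov property, given this history, frame $k$ is a copy of the frame in Lemma~\ref{lem:frame} with parameter $\beta_k$ and $|y|=Y_{k-1}$.

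\begin{lemma}\label{lem:key}
Let $f_{\max}=\infty$. Then $\sup_k\E[\zeta_k^2+Y_k^4]<\infty$ and
\begin{equation}\label{eq:key}
0\le\E_k[\zeta_k]\le\frac{\rho N}2(\alpha_k-\alpha^\star)^2 .
\end{equation}
Moreover, $e_k:=\E[(\alpha_k-\alpha^\star)^2]$ satisfies
\begin{equation}\label{eq:ek}
e_1\le\frac{C_0}{\Dlb^2},\qquad e_k\le\frac{C_0}{(k+2)\Dlb^2}\quad(k\ge2).
\end{equation}
\end{lemma}

Lemma~\ref{lem:key}, Theorem~\ref{thm:as} and Theorem~\ref{thm:regret} are proved in Appendices~\ref{pf:key}, \ref{pf:as} and~\ref{pf:regret}.

\begin{Rem}\label{rem:one}
The restriction $k\ge2$ in the $\ln k$ bound is necessary. By \eqref{eq:A} and Lemma~\ref{lem:opt}, $2\theta\mathcal R_1=\rho\alpha^\star l(\alpha_1)-o(\alpha_1)$. We have $l\ge\Pr(|Z|\le1)(\Psi(v)-\Psi(1))$ and $o\le v^2+\sigma^2/(2\theta)$, while $\Psi(v)/v^2\to\infty$ as $v\to\infty$. Hence $\mathcal R_1>0$ when $\alpha_1=\alb$ and $c$ is large. The proof in \cite{Chen} ends with $\ln(k+1)$ in place of $\ln k$. By Theorem~\ref{thm:regret}, that version holds for all $k\ge1$.
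\end{Rem}

\begin{Rem}\label{rem:moment}
The derivation of $C$ in \cite{Chen} uses the bound $\E[O_L^4]\le3\sigma^4/(4\theta^2)$ from \cite[Lemma~6]{Chen}. This bound holds at times independent of $O$. At the stopping time $L$ it fails for large thresholds, because $|O_L|\ge v$. Inequality \eqref{eq:var} includes the missing term, and $C_0\le C$ shows that the original constant remains valid.
\end{Rem}

We end with the frequency constraint.

\begin{theorem}\label{thm:freq}
Let $f_{\max}<\infty$. For $\varepsilon>0$, constraint \eqref{eq:freq} holds if and only if $l(\varepsilon)\ge1/f_{\max}$, which is the case for all sufficiently small $\varepsilon$. For $\varepsilon=0$, \eqref{eq:freq} holds, although the expectations in it may be infinite.
\end{theorem}

See Appendix~\ref{pf:freq} for the proof.

\section{Conclusion}
We have reproved the guarantees of \cite{Chen} for online sampling of an OU process under i.i.d.\ delays with a finite second moment. Without a frequency constraint, the cumulative excess error is the sum of a martingale, a nonnegative drift of logarithmic expected size, and one boundary term. Almost sure convergence and the regret bound are both immediate from this decomposition. Like \cite{Chen}, we prove only feasibility when a frequency constraint is present.

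\begin{thebibliography}{99}
\bibitem{Kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{Update} Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 11, 2017.
\bibitem{Wiener} Y. Sun, Y. Polyanskiy, and E. Uysal, ``Sampling of the Wiener process for remote estimation over a channel with random delay,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 2, 2020.
\bibitem{OS} T. Z. Ornee and Y. Sun, ``Sampling and remote estimation for the Ornstein-Uhlenbeck process through queues: Age of information and beyond,'' \emph{IEEE/ACM Trans. Netw.}, vol. 29, no. 5, 2021, arXiv:1902.03552.
\bibitem{RM} H. Robbins and S. Monro, ``A stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol. 22, pp. 400--407, 1951.
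\bibitem{Neely21} M. J. Neely, ``Fast learning for renewal optimization in online task scheduling,'' \emph{J. Mach. Learn. Res.}, vol. 22, pp. 1--44, 2021, arXiv:2007.09532.
\bibitem{TST} H. Tang, Y. Sun, and L. Tassiulas, ``Sampling of the Wiener process for remote estimation over a channel with unknown delay statistics,'' arXiv:2207.08020, 2022.
\bibitem{Chen} Y. Chen, H. Tang, J. Wang, P. Yang, and L. Tassiulas, ``Sampling for remote estimation of an Ornstein-Uhlenbeck process through channel with unknown delay statistics,'' arXiv:2308.15401, 2023.
\bibitem{KY} H. J. Kushner and G. G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
\bibitem{BL} M. Beibel and H. R. Lerche, ``A new look at optimal stopping problems related to mathematical finance,'' \emph{Statist. Sinica}, vol. 7, pp. 93--108, 1997.
\bibitem{IP} A. Irle and V. Paulsen, ``Solving problems of optimal stopping with linear costs of observations,'' \emph{Sequential Anal.}, vol. 23, no. 3, pp. 297--316, 2004.
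\bibitem{Neely10} M. J. Neely, ``Dynamic optimization and learning for renewal systems,'' arXiv:1011.5942, 2010.
\bibitem{Anderson} T. W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol. 6, pp. 170--176, 1955.
\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:frame}}\label{pf:frame}
Since $D$ is independent of $B$, we may treat it as known at time $0$.

(a) While the sampler waits, $|O_t|\le v$. It\^o's formula and $\mathcal A\Psi=1$ therefore give $\E[W\wedge n]\le\Psi(v)$ for every $n$. Hence $\E[W]\le\Psi(v)$, and $|O_L|=Y$ by continuity of the paths. The same formula on $[D,L]$ now reads
\begin{equation}\label{eq:W}
W=\Psi(Y)-\Psi(Z)-\Xi,\quad\Xi=\sigma\int_D^L\Psi'(O_t)\dd B_t .
\end{equation}
By \eqref{eq:psi} and the It\^o isometry, $\E[\Xi\mid D,Z]=0$ and
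\[
\alpha^2\E[\Xi^2]\le4\sigma^2v^2\,\E[W]\le4\sigma^2v^4/\alpha .
\]
In particular, $\E[W]=\E[\Psi(Y)-\Psi(Z)]$.

Let $H=Y^2-\alpha(\Psi(Y)-\Psi(Z))$, which is a function of $Z$. Since $0\le\Psi(Y)-\Psi(Z)\le\Psi(v)$, \eqref{eq:psi} gives $0\le H\le Y^2$. By \eqref{eq:W},
\[
Y^2-\alpha L=(H-\alpha D)+\alpha\Xi ,
\]
and the two summands are orthogonal. As $H$ and $\alpha D$ are nonnegative,
\[
\E[(Y^2-\alpha L)^2]\le\E[Y^4]+\sigma^4\Mub+4\sigma^2v^4/\alpha .
\]
Finally, $\E[Y^4]\le\E[Z^4]+v^4\le\frac{3\sigma^4}{4\theta^2}+\sigma^2v^4/\alpha$. This proves \eqref{eq:var}.

(b) Apply It\^o's formula to $O_t^2$ on $[0,L]$. The stochastic integral has mean zero, because $\E\int_0^LO_t^2\dd t\le\frac{\sigma^2}{2\theta}\E[D]+v^2\E[W]<\infty$. Thus $2\theta\E[A(0)]=\sigma^2l(\alpha)-o(\alpha)$. Next,
\[
A(y)-A(0)=2y\int_0^De^{-\theta t}O_t\dd t+y^2\,\frac{1-e^{-2\theta D}}{2\theta}.
\]
The integral has mean zero by independence of $D$ and $O$, and \eqref{eq:A} follows.

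(c) We bounded $\E[Y^4]$ above. For $L$, use $\alpha L\le Y^2+|Y^2-\alpha L|$ and \eqref{eq:var}. For $A(y)$, use
\[
A(y)\le2\int_0^DO_t^2\dd t+2y^2D+v^2L
\]
together with $\E[(\int_0^DO_t^2\dd t)^2]\le\E[D\int_0^DO_t^4\dd t]\le\frac{3\sigma^4}{4\theta^2}\Mub$.
\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:root}}\label{pf:root}
For fixed $Z$, both $Y^2$ and $\Psi(Y)$ are locally Lipschitz in $\alpha$. Almost everywhere, their derivatives are $(v^2)'\ind_{\{|Z|<v\}}$ and $(\Psi\circ v)'\ind_{\{|Z|<v\}}$. By Lemma~\ref{lem:frame}(a), Fubini's theorem and \eqref{eq:chain}, the functions $o$ and $l$ are locally Lipschitz, and almost everywhere
\[
l'=(\Psi\circ v)'\Pr(|Z|<v),\qquad o'=\alpha l' .
\]
Hence $g'=-l\le-\Dlb$, and $-N\le l'\le0$ on $I$.

We next locate the zero of $g$. Since $\E[Z^2\mid D]\le\sigma^2D$, we have $g(\sigma^2)=\E[Z^2]-\sigma^2\E[D]\le0$. At the other end, $\Psi(O_t)-t$ is a local martingale, so Fatou's lemma gives $\E[\Psi(O_{\hat W})]\le\hat W$. Using $o\ge v^2$, $l\le\Dub+\Psi(v)$ and the fact that $v$ maximizes $\phi_\alpha$, we obtain
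\begin{align*}
g(\alpha)&\ge\phi_\alpha(v)-\alpha\Dub\ge\E[\phi_\alpha(O_{\hat W})]-\alpha\Dub\\
&\ge\E[O_{\hat W}^2]-\alpha(\hat W+\Dub).
\end{align*}
The last expression vanishes at $\alpha=\alb$. So $g$ has exactly one zero $\alpha^\star$, and it lies in $I$.

Integrating $g'\le-\Dlb$ from $\alpha^\star$ gives \eqref{eq:drift}. Since $\delta(\alpha^\star)=0$, integrating $\delta'=(\alpha-\alpha^\star)|l'|$ gives \eqref{eq:loss}.
\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:opt}}\label{pf:opt}
We use an average-cost verification argument. Put $m=(\sigma^2-\rho\alpha^\star)/(2\theta)$, $v=v(\alpha^\star)$, $\phi=\phi_{\alpha^\star}$, and
\begin{align*}
u(x)&=\phi(\max\{|x|,v\})-\phi(x),\\
2\theta h(x)&=(1-\rho)x^2-\rho u(x).
\end{align*}
The function $u$ is even, nonnegative, nonincreasing in $|x|$, and zero for $|x|\ge v$. Thus $h$ is even and increasing in $|x|$. Since $\phi'(v)=0$, $h$ has a Lipschitz derivative, and it is smooth away from $\pm v$.

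\emph{Idle channel.} For $|x|\ne v$, direct calculation gives
\begin{equation}\label{eq:idle}
\mathcal Ah+x^2-m=-\frac\rho{2\theta}\,\mathcal A(\phi+u)\ge0 .
\end{equation}
Indeed, for $|x|<v$ the function $\phi+u$ is constant, and equality holds. For $|x|>v$ we have $u=0$ and $\mathcal A\phi(x)=\sigma^2-2\theta x^2-\alpha^\star\le\mathcal A\phi(v)\le0$, because $v$ maximizes $\phi$.

\emph{Busy channel.} For all $y,\xi\in\mathbb R$, we claim that
\begin{multline}\label{eq:busy}
\E\Big[\int_0^D\big((O_t+ye^{-\theta t})^2-m\big)\dd t\\
+h(Z+\xi e^{-\theta D})\Big]\ge h(y),
\end{multline}
with equality if $\xi=0$ and $|y|\ge v$. Given $D$, the variable $Z$ is centered Gaussian, and shifting it stochastically increases its absolute value (the one-dimensional case of \cite{Anderson}). It therefore suffices to take $\xi=0$. By \eqref{eq:A} with $\alpha=\sigma^2$, for which $L=D$, the mean of the integral times $2\theta$ is
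\[
\rho\alpha^\star\E[D]-\E[Z^2]+(1-\rho)y^2 .
\]
Lemma~\ref{lem:frame}(a) and $g(\alpha^\star)=0$ give $\E[u(Z)]=\alpha^\star\E[D]-\E[Z^2]$, so that $2\theta\E[h(Z)]=\E[Z^2]-\rho\alpha^\star\E[D]$. The left side of \eqref{eq:busy} thus equals $(1-\rho)y^2/(2\theta)=h(y)+\rho u(y)/(2\theta)$, which proves the claim.

\emph{Summation.} Fix a policy in $\Pi$ and a horizon $T\ge1$. Transmission $k$ starts at $Q_k=\max\{S_k,R_{k-1}\}$. Let $J_k(t)=\int_0^t(\Delta_s^2-m)\dd s+h(\Delta_t^{(k)})$, and for $k\ge1$ consider the increments
\begin{gather*}
\ind_{\{R_{k-1}\le T\}}\big(J_{k-1}(Q_k\wedge T)-J_{k-1}(R_{k-1})\big),\\
\ind_{\{Q_k\le T\}}\big(J_k(R_k)-J_{k-1}(Q_k)\big).
\end{gather*}
The first has nonnegative mean by It\^o's formula and \eqref{eq:idle}. So does the second: condition on $\mathcal G^k_{Q_k}$ and apply \eqref{eq:busy} with $y=\Delta^{(k-1)}_{Q_k}$ and $\xi=\Delta^{(k)}_{Q_k}$. Both means are zero under the policy
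\[
S_k=\inf\{t\ge R_{k-1}:|\Delta^{(k-1)}_t|\ge v\}.
\]
The increments sum to $J_\nu(\tau)-h(0)$, where $\nu=\#\{k\ge1:Q_k\le T\}$ and $\tau=\max\{T,R_\nu\}$.

It remains to justify summing the means and to replace $\tau$ by $T$. Since $Q_k\ge D_1+\dots+D_{k-1}$, the elementary renewal theorem gives $\E[\nu]=\mathcal O(T)$. Therefore
\[
\E[(\tau-T)^2]\le\sum_k\E[D_k^2\ind_{\{Q_k\le T\}}]\le\Mub\E[\nu]=\mathcal O(T).
\]
Let $\Gamma=1+\sup_{t\ge0}(1+t)^{-1/4}O_t^2$. Doob's inequality bounds $\E[\sup_{j\le t\le j+1}O_t^{16}]$ uniformly in $j$. Summing these bounds with weights $(1+j)^{-2}$ gives $\E[\Gamma^8]<\infty$.

Now $\Delta^{(k)}_t=O_t-e^{-\theta(t-S_k)}O_{S_k}$, so all squared errors up to time $\tau$ are at most $4\Gamma(1+\tau)^{1/4}$. The partial sums of the increments are therefore dominated by a constant multiple of the integrable variable $\Gamma(1+\tau)^{5/4}$. Hence $\E[J_\nu(\tau)]\ge h(0)$, with equality for the threshold policy. Similarly, for a constant $K$,
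\[
\Big|J_\nu(\tau)-\int_0^T\!(\Delta_t^2-m)\dd t\Big|\le K(1+\tau-T)\,\Gamma\,(1+\tau)^{1/4}.
\]
By H\"older's inequality with exponents $2,4,4$, the right side has mean $\mathcal O(T^{3/4})$. Dividing by $T$ shows that every policy has long-run MSE at least $m$, and that the threshold policy attains $m$.
\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:key}}\label{pf:key}
Since $\alpha_k\in I$, the moment bounds follow from Lemma~\ref{lem:frame}(c). By \eqref{eq:A} and Lemma~\ref{lem:opt}, with $o$ and $l$ evaluated at $\alpha_k$,
\begin{align*}
\E_k[\zeta_k]&=\sigma^2l-o+(1-\rho)Y_{k-1}^2-(\sigma^2-\rho\alpha^\star)l\\
&\quad+(1-\rho)(o-Y_{k-1}^2)\\
&=\rho\,\delta(\alpha_k).
\end{align*}
So \eqref{eq:key} follows from \eqref{eq:loss}.

Projection onto $I$ does not increase the distance to $\alpha^\star$. Squaring the update and using \eqref{eq:var} and \eqref{eq:drift} gives
\begin{equation}\label{eq:rec}
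e_{k+1}\le(1-2\eta_k\Dlb)e_k+\eta_k^2C_0 .
\end{equation}
Put $b=C_0/\Dlb^2$. Then $e_1\le\sigma^4\le b$, because $\Mub\ge\Dlb^2$, and \eqref{eq:rec} gives $e_2\le b/4$. If $k\ge2$ and $e_k\le b/(k+2)$, then
\[
e_{k+1}\le\frac{k}{k+2}\,e_k+\frac b{(k+2)^2}\le\frac{(k+1)b}{(k+2)^2}\le\frac b{k+3}.
\]
This proves \eqref{eq:ek}.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:as}}\label{pf:as}
Let $\gamma=1-r>1/2$. By Lemma~\ref{lem:key}, the three series
\[
\sum_k\frac{\zeta_k-\E_k[\zeta_k]}{k^\gamma},\qquad\sum_k\frac{\E_k[\zeta_k]}{k^\gamma},\qquad\sum_k\frac{Y_k^4}{k^{2\gamma}}
\]
converge almost surely. The first is a martingale bounded in $L^2$, and the other two have nonnegative terms and finite expectation. Kronecker's lemma gives $k^{-\gamma}\sum_{j\le k}\zeta_j\to0$, and the third series gives $k^{-\gamma}Y_k^2\to0$. By \eqref{eq:tele},
\[
k^{r-1}\int_0^{S_{k+1}}(\Delta_t^2-\mmse)\dd t\to0\quad\text{a.s.}
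\]
Since $S_{k+1}\ge D_1+\dots+D_k$, the strong law of large numbers gives $\liminf_kS_{k+1}/k\ge\Dlb>0$. The theorem follows.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:regret}}\label{pf:regret}
Take expectations in \eqref{eq:tele}, drop the last term, and use \eqref{eq:key} and \eqref{eq:ek}:
\[
\mathcal R_k\le\frac{\rho N}{4\theta}\sum_{j=1}^ke_j\le\frac{\rho NC_0}{4\theta\Dlb^2}\Big(1+\sum_{j=2}^k\frac1{j+2}\Big).
\]
The last factor equals $1$ for $k=1$. For $k\ge2$ it is at most
\[
\tfrac54+\ln(k/2)\le\ln(2k)\le2\ln k .
\]
To compare the constants, let $x=\sqrt\theta\,\bar v/\sigma>0$. Then $\sigma^2/\alb=G(x)\le e^{x^2}$ and $2x\le e^{x^2}$, so
\[
\frac{5\sigma^2\bar v^4}{\alb}\le5\bar v^4e^{x^2}\le\frac{2\sqrt\pi\,\bar v^4e^{3x^2}}x=\sigma^4\,\frac{2\bar v^3}{\sigma^3}\sqrt{\frac\pi\theta}\,e^{3x^2}.
\]
Hence $C_0\le C$, and \eqref{eq:regret} follows.
\hfill\IEEEQED

\emph{The variants in Remark~\ref{rem:init}.} An initial error $y$ changes no sampling decision. It only adds $A(y)-A(0)$ to the error of the first frame, and this term has mean $(1-\rho)\E[y^2]/(2\theta)$. If $\alpha_1=0$ and $\varepsilon>0$, then Lemma~\ref{lem:frame} applies to the first frame with parameter $\varepsilon$, and $\alpha_k\in I$ for $k\ge2$. Starting \eqref{eq:rec} from $e_2\le\sigma^4$ adds at most
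\[
\sigma^4\prod_{j=2}^{k-1}\frac j{j+2}=\frac{6\sigma^4}{k(k+1)}
\]
to the bound on $e_k$, and these terms are summable. In both cases the proof of Theorem~\ref{thm:as} still applies, and the regret bound increases by a constant independent of $k$.

\section{Proof of Theorem~\ref{thm:freq}}\label{pf:freq}
Write $a=1/f_{\max}$. The queue recursion gives $S_{k+1}\ge ka-U_{k+1}$, and $\beta_k=\varepsilon$ whenever $U_k\ge V\sigma^2$. Suppose that $\varepsilon>0$ and $l(\varepsilon)\ge a$. Then $U_k(a-l(\beta_k))\le V\sigma^2a$ for every value of $U_k$, and so
\[
\E[U_{k+1}^2]\le\E[U_k^2]+2V\sigma^2a+\E[(a-L_k)^2].
\]
The last term is bounded by Lemma~\ref{lem:frame}(c). Hence $\E[U_k]=\mathcal O(\sqrt k)$, which proves \eqref{eq:freq}. If instead $l(\varepsilon)<a$, then \eqref{eq:freq} fails, because $l$ is nonincreasing and so $\E[L_k]\le l(\varepsilon)$ for all $k$. Lemma~\ref{lem:frame}(a) and monotone convergence give $l(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$.

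Finally, let $\varepsilon=0$. If some frame has $\beta_k=0$ with positive probability, then $\E[S_j]=\infty$ for all $j>k$. Otherwise $U_k<V\sigma^2$ almost surely for every $k$. In either case \eqref{eq:freq} holds.
\hfill\IEEEQED

\end{document}
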